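\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ARIs}{\mathrm{ARI}^{*}}
\newcommand{\bv}{\mathbf v}

\title{Sharp lower bounds for the adjusted Rand index\\ normalized by its maximum given the marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The adjusted Rand index can be normalized by the largest agreement that the cluster sizes allow. That maximum is NP-hard to compute, and the range of the resulting index seems not to have been studied. Here it is shown that, for any two clusterings of $n$ objects, the index is at least $1-n/m$, where $m$ is the smaller of the two largest cluster sizes, and all the cases of equality are found. It follows that its infimum over $r\times s$ tables is exactly $1-\max\{r,s\}$, whereas the usual adjusted Rand index is never below $-1/2$.
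\end{abstract}

\section{Introduction}

Many indices of agreement between two clusterings are based on counting pairs of objects. They are normally reported after the correction for chance of \cite{HA85}, which subtracts the expected value of the index and divides by the gap between an upper bound and that expected value. The expectation is taken with the cluster sizes, or marginals, held fixed. The upper bound in the usual adjusted Rand index (ARI), however, cannot be reached unless the two clusterings have the same cluster sizes. \cite{HA85} observed that the true maximum given the marginals could be used in its place. This choice makes the value 1 attainable for all marginals that allow any variation. It also turns all the indices that are increasing linear functions of the Rand index given the marginals \citep{ANM06} into a single one \citep{W13}, which will be denoted by $\ARIs$.

Research on $\ARIs$ has concentrated on computing the maximum. Exact and heuristic algorithms were given by \cite{LP88}, \cite{M92}, \cite{BS08} and \cite{SHB15}. The problem is strongly NP-hard \citep{KSS15}, and \cite{L26} have recently obtained an approximation scheme for the corresponding minimum distance. \cite{Ch20} found explicit formulas for $2\times2$ tables, both for the maximum and for the minimum agreement. Much less is known about the index itself; \cite{LBC26} remark that this normalization seems harder to treat analytically than the others.

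Considering the two extremes together, as in \cite{Ch20}, raises a further question: where does chance agreement lie between them? If it can be much closer to the maximum than to the minimum, then $\ARIs$ can take large negative values. For the usual ARI, \cite{CR23} gave the minimum for any numbers of clusters, and it is at least $-1/2$. This provides no lower bound for $\ARIs$, whose denominator is smaller. In graph theory, the distances from the mean to the two extremes are the positive and negative discrepancies of a pair of graphs. \cite{BS11} bounded their product from below, whereas the present question concerns their ratio, for disjoint unions of cliques.

This paper answers the question for tables of any size. The gap between chance and maximum agreement is always at least a fraction $m/n$ of the whole range, where $n$ is the number of objects and $m$ is the smaller of the two largest cluster sizes. Apart from trivial cases, equality holds for one infinite family of marginals and for two isolated ones, with $n=5$ and $n=7$. This yields the best lower bounds for $\ARIs$ given the numbers of clusters, or given the number of objects. A second inequality shows that very negative values require one of the clusterings to have a dominant cluster.

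The results are stated and proved in Section \ref{sec:2}. Section \ref{sec:3} displays the extreme tables, and Section \ref{sec:4} discusses some consequences and open problems.

\section{Problem statement and solution}\label{sec:2}

Let $\mathscr C=\{C_1,\dots,C_r\}$ and $\mathscr D=\{D_1,\dots,D_s\}$ be partitions of a set $\mathcal X$ of $n\geq2$ objects into non-empty clusters. Their confusion matrix has entries $n_{ij}=|C_i\cap D_j|$ and marginals $\mathbf x=(x_1,\dots,x_r)$ and $\mathbf y=(y_1,\dots,y_s)$, with $x_i=|C_i|$ and $y_j=|D_j|$. The number of pairs of objects that are together in both clusterings is $a=\sum_{i,j}\binom{n_{ij}}2$. Write $a_{\min}$ and $a_{\max}$ for its extremes over all tables with these marginals. If one clustering is fixed and the other is drawn uniformly among those with its cluster sizes, then
$$E[a]=\frac{UV}{2n(n-1)},\qquad\text{where }U=\sum_{i=1}^rx_i(x_i-1),\quad V=\sum_{j=1}^sy_j(y_j-1).$$
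The index under study is
$$\ARIs=\frac{a-E[a]}{a_{\max}-E[a]},$$
and the usual ARI is obtained by putting $(U+V)/4$ in place of $a_{\max}$. The marginals will be called degenerate if $a_{\min}=a_{\max}$. In that case $\ARIs$ is undefined, so all statements about it refer to non-degenerate marginals.

None of these quantities changes if the clusters are relabelled or the clusterings are interchanged. Hence we assume that
$$x_1\geq\dots\geq x_r,\qquad y_1\geq\dots\geq y_s,\qquad m=x_1\leq y_1=M.$$

\subsection{The position of chance agreement}

\begin{theorem}\label{thm:1}
For any marginals,
\begin{equation}\label{eq:main}
E[a]\leq\Big(1-\frac mn\Big)a_{\max}+\frac mn\,a_{\min},
\end{equation}
and therefore $\ARIs\geq1-n/m$. Equality holds in (\ref{eq:main}) exactly in the following cases:
\begin{itemize}
\item[a)] $m=1$ or $M=n$;
\item[b)] $\mathbf y=(n-1,1)$ and $x_2=\dots=x_r$;
\item[c)] $\mathbf x=(2,2,1)$ and $\mathbf y=(3,1,1)$, or $\mathbf x=(3,3,1)$ and $\mathbf y=(5,2)$.
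\end{itemize}
The degenerate marginals are those in a), and those in b) with $x_1=x_2$.
\end{theorem}

The proof does not identify either extreme. It bounds $a_{\min}$ through an inequality valid for every table. To bound $a_{\max}$ it places $C_1$ inside $D_1$, which is the optimal configuration for $2\times2$ tables \citep{Ch20}. It then keeps $C_2$ undivided too, if there is room, and allocates the other objects at random.

Some notation is needed first. Suppose that $2\leq m\leq M<n$, regard $\mathscr D$ as fixed, and put
$$t=n-M,\quad n'=n-m,\quad U'=U-m(m-1),\quad V'=V-M(M-1).$$
Note that $y_2\leq t\leq n'$ and $V'\leq t(y_2-1)$. For $A\subseteq\mathcal X$, let $t_A=|A\setminus D_1|$ and define
\begin{align*}
\bv(A)&=(t_A,|A\cap D_2|,\dots,|A\cap D_s|),\\
K(A)&=\|\bv(A)\|^2-2t_A=t_A(t_A-1)+\sum_{j\geq2}|A\cap D_j|\big(|A\cap D_j|-1\big),
\end{align*}
where $\|\cdot\|$ is the Euclidean norm. The number of ordered pairs of objects of $A$ that are separated by $\mathscr D$ is
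\begin{equation}\label{eq:gamma}
\Gamma(A)=2|A|t_A-\|\bv(A)\|^2=2(|A|-1)t_A-K(A).
\end{equation}
For $|A|\geq2$ let $\phi(A)=\Gamma(A)/(|A|-1)$. For the whole data set we abbreviate
$$K=K(\mathcal X)=t(t-1)+V',\qquad\kappa=\frac K{n-1},\qquad\phi=\phi(\mathcal X)=2t-\kappa,$$
and we write $t_i$ for $t_{C_i}$.

It is convenient to work with $B=\sum_i\Gamma(C_i)=U-2a$, whose extremes given the marginals are denoted by $B_{\min}$ and $B_{\max}$. Since $E[B]=U\phi/n$, inequality (\ref{eq:main}) reads $n'B_{\min}+mB_{\max}\leq U\phi$ or, equivalently,
\begin{equation}\label{eq:goal}
n'B_{\min}+m\Delta\leq U'\phi,\qquad\text{where }\Delta=B_{\max}-(m-1)\phi.
\end{equation}

\begin{lemma}\label{lem:1}
If $A\subseteq A'$ and $|A|\geq2$, then $\phi(A)\leq\phi(A')$. If in addition $t\geq2$ and $A\neq\mathcal X$, then $\phi(A)<\phi$.
\end{lemma}

\begin{proof}
Adding an object of $D_j$ to $A$ increases $\Gamma$ by $2h$, where $h=|A\setminus D_j|$, so it changes $\phi(A)$ by $\{2h-\phi(A)\}/|A|$. Every separated pair has a member outside $D_j$, so $\Gamma(A)\leq2h(|A|-1)-h(h-1)$. Thus the change is non-negative, and it is positive if $h\geq2$. When the last object of $\mathcal X$ is added, $h=n-y_j\geq t$.
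\end{proof}

The next lemma bounds $\Delta$. The quantity $\Gamma(A)/|A|$ is twice Gini's sum of squares for categorical data, and the argument is a finite-sample refinement of the fact that the within-group sum of squares does not exceed the total one \citep{LM71}.

\begin{lemma}\label{lem:2}
Let $k$ be the number of clusters of $\mathscr C$ of size $m$, and put $\ell=\min\{x_2,m-1\}$ and $R=\min\{V',2k(y_2-1)\}$. Then
$$\Delta\leq\ell\kappa\qquad\text{and}\qquad(n-1)\Delta\leq\ell\{2(k-1)(t-1)+R\}.$$
The second inequality is strict if $k\geq2$ and $t\geq3$.
\end{lemma}

\begin{proof}
Take $\mathscr C$ with $B=B_{\max}$. If $k\geq2$, then $\ell=m-1$ and $\Gamma(C_i)=\ell\phi(C_i)$ for $i\leq k$. If $k=1$, Lemma \ref{lem:1} gives $\Gamma(C_1)\leq(m-1-\ell)\phi+\ell\phi(C_1)$. In both cases $x_i\leq\ell$ for $i>k$. Hence, by (\ref{eq:gamma}) and $\sum_it_i=t$,
$$\frac\Delta\ell\leq\sum_{i\leq k}\phi(C_i)+\sum_{i>k}\frac{\Gamma(C_i)}{x_i}-\phi=\kappa-\sum_{i\leq k}\frac{K(C_i)}{m-1}-\sum_{i>k}\frac{\|\bv(C_i)\|^2}{x_i}.$$
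This proves the first inequality.

Form a set $Z$ by choosing one object from each non-empty set $C_i\setminus D_1$ with $i\leq k$, and let $z=|Z|\leq\min\{k,t\}$. If the object chosen from $C_i$ lies in $D_j$, then $\|\bv(C_i\setminus Z)\|^2=K(C_i)-2(n_{ij}-1)\leq K(C_i)$. If $C_i\subseteq D_1$, both $\bv(C_i\setminus Z)$ and $K(C_i)$ vanish. The denominators in the last two sums add up to $n-k$, and $\bv$ is additive over disjoint sets. So the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:cs}
\frac\Delta\ell\leq\kappa-\frac{\|\bv(\mathcal X\setminus Z)\|^2}{n-k}\leq\frac{K-\|\bv(\mathcal X\setminus Z)\|^2}{n-1}.
\end{equation}
Removing $Z$ destroys at most $R$ of the $V'$ ordered pairs that lie within one of $D_2,\dots,D_s$. Therefore $\|\bv(\mathcal X\setminus Z)\|^2\geq(t-z)^2+(t-z)+V'-R$, and
\begin{equation}\label{eq:z}
K-\|\bv(\mathcal X\setminus Z)\|^2\leq(z-1)(2t-z)+R\leq2(k-1)(t-1)+R.
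\end{equation}
Finally, let $k\geq2$ and $t\geq3$. If $z<t$ the last inequality in (\ref{eq:cs}) is strict, and if $z=t$ so is the last one in (\ref{eq:z}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
If $m=1$ or $M=n$, then $a$ is constant. So let $2\leq m\leq M<n$.

If $t=1$, the only object outside $D_1$ falls in $C_i$ with probability $x_i/n$, and then $B=2(x_i-1)$. Thus $B=B_{\max}$ when it falls in $C_1$, and $E[B]\geq(m/n)B_{\max}+(1-m/n)B_{\min}$. Equality holds if and only if $x_2=\dots=x_r$, and $B$ is constant if and only if also $x_1=x_2$.

For the two pairs of marginals in c), the values of $(a_{\min},E[a],a_{\max})$ are $(0,3/5,1)$ and $(2,22/7,4)$, respectively. They give equality and are not degenerate. All degenerate marginals give equality, so it only remains to prove that (\ref{eq:goal}) holds strictly for all other marginals with $t\geq2$.

Let $t\geq2$, so that $\kappa>0$ and $n'\geq2$. Choose $C_1\subseteq D_1$ and put $A=\mathcal X\setminus C_1$. Since $t_A=t$ and $K(A)=K$, it follows from (\ref{eq:gamma}) that
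\begin{equation}\label{eq:phiA}
\phi(A)=2t-\frac K{n'-1}=\phi-\frac{m\kappa}{n'-1}.
\end{equation}
We shall also use the bound
\begin{equation}\label{eq:K}
K\geq t(t-1)+y_2(y_2-1)\geq(t+2)(y_2-1),
\end{equation}
and the fact that, by Lemma \ref{lem:2},
\begin{equation}\label{eq:k1}
(n-1)\Delta\leq2x_2(y_2-1)\qquad\text{if }k=1.
\end{equation}

\medskip\noindent\emph{Case 1: $x_2=1$.} Here $U'=0$ and $B_{\min}=0$. Every table has $B=(m-1)\phi(C_1)$, so $\Delta<0$ by Lemma \ref{lem:1}.

\medskip\noindent\emph{Case 2: $2\leq x_2\leq\max\{M-m,y_2\}$.} We can choose $C_2\subseteq A$ inside a single cluster of $\mathscr D$. Let $e=\sum_{i\geq3}x_i(x_i-1)/(n'-x_2)$, with $e=0$ if $r=2$. Then $0\leq e\leq x_2-1$ and $U'=en'+x_2(x_2-1-e)$. If $e=0$, then $B_{\min}=0$. Otherwise, dividing $A\setminus C_2$ at random into $C_3,\dots,C_r$ gives a table whose expected value of $B$ is $e\,\phi(A\setminus C_2)$. In either case $B_{\min}\leq e\,\phi(A)$ by Lemma \ref{lem:1}, and (\ref{eq:phiA}) gives
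$$U'\phi-n'B_{\min}\geq(x_2-1-e)\,x_2\phi+e\,\frac{n'm\kappa}{n'-1}.$$
The weights $x_2-1-e$ and $e$ are non-negative with sum $x_2-1$, so it suffices to check that
\begin{equation}\label{eq:two}
m\Delta<(x_2-1)x_2\phi\qquad\text{and}\qquad\Delta\leq(x_2-1)\kappa.
\end{equation}
If $k\geq2$, then $x_2=m$ and $\Delta\leq(m-1)\kappa$. Moreover $\kappa<\phi$, because $(n-1)(\phi-\kappa)=2(tM-V')>0$, so (\ref{eq:two}) holds. If $k=1$, the first inequality follows from (\ref{eq:k1}) and $(n-1)\phi=\Gamma(\mathcal X)\geq2My_2>2m(y_2-1)$. The second follows from (\ref{eq:k1}), since $K\geq4(y_2-1)$ by (\ref{eq:K}) and $x_2\leq2(x_2-1)$.

\medskip\noindent\emph{Case 3: $x_2>\max\{M-m,y_2\}$.} Now $y_2\leq x_2-1$ and, as $n'=t+M-m$, also $n'-1\leq t+x_2-2$. Dividing $A$ at random into $C_2,\dots,C_r$ shows that $n'B_{\min}\leq U'\phi(A)$. By (\ref{eq:phiA}), it is therefore enough to prove
\begin{equation}\label{eq:suff}
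\Delta<\frac{U'\kappa}{t+x_2-2}.
\end{equation}
There are four possibilities. In the last three $x_2=m$, so that $U'\geq(k-1)m(m-1)$ and $V'\leq t(m-2)$.

\smallskip
(i) $k=1$. If $y_2=1$, then $\Delta\leq0$ by (\ref{eq:k1}), and (\ref{eq:suff}) holds. Otherwise $x_2\geq3$, so $(x_2-1)(t+2)-2(t+x_2-2)=(x_2-3)t+2>0$. Using (\ref{eq:K}) and (\ref{eq:k1}),
$$\frac{U'K}{t+x_2-2}\geq\frac{x_2(x_2-1)(t+2)(y_2-1)}{t+x_2-2}>2x_2(y_2-1)\geq(n-1)\Delta.$$

\smallskip
(ii) Either $k\geq3$ and $t\geq3$, or $k=2$ and $t\geq5$. We have $R\leq(k-1)(t-1)(m-2)$, which follows from $R\leq t(m-2)$ in the first situation and from $R\leq4(m-2)$ in the second. Since also $R\leq(k-1)V'$,
$$(t+m-2)R\leq(k-1)\{(t-1)(t-2)(m-2)+mV'\}.$$
Adding $2(k-1)(t-1)(t+m-2)$ to both sides and using the identity $(t-2)(m-2)+2(t+m-2)=mt$, we obtain
$$(t+m-2)\{2(k-1)(t-1)+R\}\leq(k-1)mK.$$
Now (\ref{eq:suff}) follows from the strict inequality in Lemma \ref{lem:2}.

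\smallskip
(iii) $k=2$ and $t\in\{3,4\}$. In any table, (\ref{eq:gamma}) and $K(C_i)\geq t_i(t_i-1)\geq2t_i-2$ give $\Gamma(C_i)\leq2(m-2)t_i+2$ for $i=1,2$. For $i\geq3$ we have $x_i\leq m-1$, so $\Gamma(C_i)\leq2(m-2)t_i$. Hence $B_{\max}\leq2(m-2)t+4$, that is, $\Delta\leq(m-1)\kappa-2(t-2)$. Further, $K\leq t(t+m-3)<4(t+m-2)$ and $n-1>2(m-1)$, so $(m-1)\kappa<2(t+m-2)$. Therefore
$$\Delta<(m-1)\kappa\Big(1-\frac{t-2}{t+m-2}\Big)=\frac{m(m-1)\kappa}{t+m-2},$$
which implies (\ref{eq:suff}).

\smallskip
(iv) $k\geq2$ and $t=2$. Then $m\leq n'\leq m+1$, so $\mathbf x=(m,m)$ or $\mathbf x=(m,m,1)$. In the first situation $\Delta\leq(m-1)\kappa$, while $n'B_{\min}\leq U'\phi(A)=U'\phi-m^2\kappa$, so (\ref{eq:goal}) is strict. In the second, $n=2m+1$ and $U\phi=(m-1)(8m-K)$. By (\ref{eq:gamma}), $B_{\max}\leq4(m-1)$. Letting $C_3$ be one of the two objects outside $D_1$ shows that $B_{\min}\leq2(m-1)$. Thus
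$$U\phi-n'B_{\min}-mB_{\max}\geq(m-1)(2m-2-K)=(m-1)\{2(m-2)-V'\}\geq0.$$
As $V'\in\{0,2\}$, equality requires either $m=2$ and $\mathbf y=(3,1,1)$, or $m=3$ and $\mathbf y=(5,2)$. These are the marginals in c).
\end{proof}

\subsection{Given numbers of clusters or objects}

Part a) of the next result is the counterpart for $\ARIs$ of the theorem of \cite{CR23}, and part c) deals with the tables considered in \cite{Ch20}.

\begin{theorem}\label{thm:2}
The lowest values of $\ARIs$ are as follows.
\begin{itemize}
\item[a)] Given $r,s\geq2$, the infimum over all $r\times s$ tables is $1-\max\{r,s\}$, and it is not attained.
\item[b)] Given $n\geq3$, the minimum over all tables with $n$ objects is $1-n/2$.
\item[c)] Given $n\geq3$, the minimum over all $2\times2$ tables with $n$ objects is $-1+1/\lceil n/2\rceil$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Since $m\geq n/r$, Theorem \ref{thm:1} gives $\ARIs\geq1-r$. Equality would require both $x_1=\dots=x_r$ and equality in (\ref{eq:main}), which happens only for degenerate marginals. So $\ARIs>1-\max\{r,s\}$.

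To approach this value, suppose by symmetry that $r\geq s$. For a large integer $p$, take $\mathbf x=(p^2+p,p^2,\dots,p^2)$ and $\mathbf y=(n-t,1,\dots,1)$, with $t=s-1$. By (\ref{eq:gamma}), $B=2t(p^2-1)+2pt_1+O(1)$ uniformly over all tables as $p\to\infty$. Here $t_1$ ranges from $0$ to $t$, and $E[t_1]=tx_1/n\to t/r$. The table with $t_1=t$ therefore has
$$\ARIs=\frac{E[B]-B}{E[B]-B_{\min}}\longrightarrow\frac{t/r-t}{t/r}=1-r.$$

b) Non-degenerate marginals have $m\geq2$, which gives the bound. By Theorem \ref{thm:1}\,b), it is attained with $\mathbf x=(2,1,\dots,1)$ and $\mathbf y=(n-1,1)$.

c) If $n$ is odd, then $m\geq(n+1)/2$, so $\ARIs\geq-1+2/(n+1)$. This value is attained with $m=(n+1)/2$ and $\mathbf y=(n-1,1)$. If $n$ is even and $m>n/2$, then $\ARIs\geq-1+4/(n+2)\geq-1+2/n$. There remains $\mathbf x=(m,m)$, for which non-degeneracy means $2\leq t\leq m$. Here $B=2(mt-t_1^2-t_2^2)$, so $B_{\min}=2t(m-t)$ and $B-B_{\min}=4t_1t_2\leq t^2$. Also $E[B]=2(m-1)t(n-t)/(n-1)$, which gives $E[B]-B_{\min}=nt(t-1)/(n-1)$. Hence
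$$1-\ARIs=\frac{B-B_{\min}}{E[B]-B_{\min}}\leq\frac{t(n-1)}{(t-1)n}\leq2-\frac2n,$$
with equality when $t_1=t_2=1$.
\end{proof}

\subsection{Clusterings without a dominant cluster}

The bound $1-n/m$ is very negative when all the clusters of $\mathscr C$ are small. The last result shows that values of this order need a very large cluster in $\mathscr D$. It determines the worst case for every $n$, $m$ and $M$ up to a constant factor.

\begin{theorem}\label{thm:3}
Let $2\leq m\leq M<n$ and $L=\max\{m,n-m-M\}$. Every table with these values of $n$, $m$ and $M$ has $\ARIs\geq1-n/L$, and some such table has $\ARIs\leq1-n/(4L)$.
\end{theorem}

\begin{proof}
We first show, by induction on $n\geq1$, that all marginals satisfy
\begin{equation}\label{eq:nw}
UV/n\leq2(m+M-1)\,a_{\max}.
\end{equation}
If $M=n$ this is clear, because $V/n=M-1$ and $2a_{\max}=U$. Otherwise, fill $D_1$ with the objects of $C_1,C_2,\dots$ in this order, as in the classical north-west corner rule. At most one cluster is cut. If so, let $x$ be its size and $P$ the product of the sizes of its two pieces; if not, let $P=0$. Let $S$ be the number of ordered pairs in $D_1$ that are together in $\mathscr C$. The marginals induced on the other $t=n-M$ objects have $U_1=U-S-2P$ and $V'$ in place of $U$ and $V$.

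Give each object of $C_i$ the weight $x_i-1$. The total weight is $U$. The set $D_1$ consists of $M$ objects of largest weight, and its weight is $S+P$, so $S+P\geq MU/n$. With $f=V'/t\leq M-1$ we have $V/n=f+(M-1-f)M/n$, and hence
$$UV/n\leq fU+(M-1-f)(S+P)\leq U_1V'/t+(M-1)(S+2P).$$
If a cluster is cut, then $2\leq x\leq m$, $P\leq x^2/4$ and $S+P\geq M(x-1)$. It follows that
$$xS-2(M-1)P\geq Mx(x-1)-\tfrac14x^2(2M-2+x)=\tfrac14x(x-2)(2M-x)\geq0.$$
So in all cases $UV/n\leq U_1V'/t+(m+M-1)S$. The largest cluster sizes of the induced marginals are at most $m$ and $M$. Arranging the remaining objects optimally and applying the induction hypothesis proves (\ref{eq:nw}).

Inequality (\ref{eq:nw}) says that $E[a]\leq a_{\max}(m+M-1)/(n-1)$. If $m+M<n$, this gives
$$1-\ARIs\leq\frac{a_{\max}}{a_{\max}-E[a]}\leq\frac{n-1}{n-m-M}.$$
Together with Theorem \ref{thm:1}, it proves the first assertion.

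For the second, take $\mathbf x=(m,1,\dots,1)$ and $\mathbf y=(M,1,\dots,1)$. Then $B_{\min}=0$ and $E[B]\leq2tm(m-1)/n$. The table with $t_1=\min\{m,t\}$ has $B=2(m-1)t_1-t_1(t_1-1)\geq(m-1)t_1$. So $1-\ARIs=B/E[B]\geq n/(2\max\{m,t\})$, and $\max\{m,t\}\leq2L$.
\end{proof}

In particular, $\ARIs\geq-1$ if $m\geq n/2$ or $m+M\leq n/2$. Since $2L\geq n-M$, it is also true that $\ARIs\geq1-2n/(n-M)$, whatever the numbers of clusters.

\section{Examples}\label{sec:3}

The family in Theorem \ref{thm:1}\,b) corresponds to a familiar failure of clustering methods, in which one outlier is isolated and everything else is merged. Suppose that $n=101$ objects belong to ten classes, one of size 11 and nine of size 10. Up to relabelling, the only two possible confusion matrices are the transposes of
$$\begin{pmatrix}10&10&\cdots&10&10\\1&0&\cdots&0&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}11&10&\cdots&10&9\\0&0&\cdots&0&1\end{pmatrix}.$$
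They have $a=450$ and $a=451$, and $E[a]=451-11/101$. The usual ARI is within $0.0004$ of zero for both. In contrast, $\ARIs=-90/11\approx-8.18$ for the first and $\ARIs=1$ for the second. By Theorem \ref{thm:2}, no comparison with at most ten clusters on each side can reach $-9$.

For $2\times2$ tables the index always lies in $(-1,1]$. Its minima for $n=2p+1$ and $n=2p+2$ are both equal to $-p/(p+1)$, and are attained, respectively, at
$$\begin{pmatrix}p&1\\p&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}p&1\\p&1\end{pmatrix}.$$

Finally, consider the tables
$$\begin{pmatrix}1&1&0\\1&0&1\\1&0&0\end{pmatrix},\qquad\begin{pmatrix}2&1\\2&1\\1&0\end{pmatrix},\qquad\begin{pmatrix}1&1\\1&1\\1&1\end{pmatrix},$$
for which $\ARIs$ equals $-3/2$, $-4/3$ and $-3/2$. The first two attain the bound $1-n/m$ for the isolated marginals of Theorem \ref{thm:1}\,c). The third shows that the index can fall below $-1$ even when both clusterings are perfectly balanced.

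\section{Conclusions}\label{sec:4}

Normalizing by the maximum given the marginals makes the upper end of the scale attainable, but it removes any universal lower end. The best lower bounds are $1-\max\{r,s\}$ for given numbers of clusters and $1-n/2$ for a given number of objects. This matters when scores are averaged over several data sets, since one very negative value can outweigh many values close to 1. Theorem \ref{thm:3} gives a way to rule this out from the two largest cluster sizes alone, without computing $a_{\max}$.

The bound $1-n/m$ extends to other indices. It remains valid when $a_{\max}$ is replaced by any upper bound for it, since that only moves the index towards zero. Moreover, a convex function lies below its chords, so (\ref{eq:main}) also holds with $a$ replaced by any increasing convex function of $a$. This covers the Jaccard index $2a/(U+V-2a)$, corrected by its exact mean and maximum.

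Two questions remain open. The first is the lowest value of $\ARIs$ when no cluster contains more than half of the objects. Theorem \ref{thm:3} and the last example place it between $-3$ and $-3/2$. The second is whether (\ref{eq:main}) holds for the mutual information, to which the pair-counting arguments used here do not apply.

\begin{thebibliography}{99}

\bibitem[Albatineh et~al.(2006)]{ANM06}
Albatineh, A.N., Niewiadomska-Bugaj, M. and Mihalko, D. (2006). On similarity indices and correction for chance agreement. \emph{Journal of Classification}, 23, 301--313.

\bibitem[Bollob\'as and Scott(2011)]{BS11}
Bollob\'as, B. and Scott, A. (2011). Intersections of graphs. \emph{Journal of Graph Theory}, 66, 261--282.

\bibitem[Brusco and Steinley(2008)]{BS08}
Brusco, M.J. and Steinley, D. (2008). A binary integer program to maximize the agreement between partitions. \emph{Journal of Classification}, 25, 185--193.

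\bibitem[Chac\'on(2020)]{Ch20}
Chac\'on, J.E. (2020). Explicit agreement extremes for a $2\times2$ table with given marginals. arXiv:2001.07415.

\bibitem[Chac\'on and Rastrojo(2023)]{CR23}
Chac\'on, J.E. and Rastrojo, A.I. (2023). Minimum adjusted Rand index for two clusterings of a given size. \emph{Advances in Data Analysis and Classification}, 17, 125--133.

\bibitem[Hubert and Arabie(1985)]{HA85}
Hubert, L. and Arabie, P. (1985). Comparing partitions. \emph{Journal of Classification}, 2, 193--218.

\bibitem[Kova\v{c}evi\'c et~al.(2015)]{KSS15}
Kova\v{c}evi\'c, M., Stanojevi\'c, I. and \v{S}enk, V. (2015). On the entropy of couplings. \emph{Information and Computation}, 242, 369--382.

\bibitem[Lerman and Peter(1988)]{LP88}
Lerman, I.C. and Peter, P. (1988). Structure maximale pour la somme des carr\'es d'une contingence aux marges fix\'ees; une solution algorithmique programm\'ee. \emph{RAIRO Recherche Op\'erationnelle}, 22, 83--136.

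\bibitem[Light and Margolin(1971)]{LM71}
Light, R.J. and Margolin, B.H. (1971). An analysis of variance for categorical data. \emph{Journal of the American Statistical Association}, 66, 534--544.

\bibitem[Lippitt et~al.(2026)]{LBC26}
Lippitt, W.L., Bedrick, E.J. and Carlson, N.E. (2026). Adjusted similarity measures and a violation of expectations. arXiv:2601.10641.

\bibitem[Liu et~al.(2026)]{L26}
Liu, J., Wang, W., Tian, Q. and Wang, W. (2026). An EPTAS for comparing clusterings with prescribed cluster sizes. arXiv:2612.17939.

\bibitem[Messatfa(1992)]{M92}
Messatfa, H. (1992). An algorithm to maximize the agreement between partitions. \emph{Journal of Classification}, 9, 5--15.

\bibitem[Steinley et~al.(2015)]{SHB15}
Steinley, D., Hendrickson, G. and Brusco, M.J. (2015). A note on maximizing the agreement between partitions: a stepwise optimal algorithm and some properties. \emph{Journal of Classification}, 32, 114--126.

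\bibitem[Warrens(2013)]{W13}
Warrens, M.J. (2013). On association coefficients, correction for chance, and correction for maximum value. \emph{Journal of Modern Mathematics Frontier}, 2, 111--119.

\end{thebibliography}

\end{document}
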